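# Gradient Dominance along MMD Descent Is a Finite-Dimensional Phenomenon

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent convergence guarantees for gradient descent on the maximum mean discrepancy (MMD) assume that, along the realized trajectory, the squared gradient norm is at least a constant $C$ times the squared MMD. We determine which trajectories have this property, for smooth kernels and arbitrary targets. If the ratio of the two quantities stays away from zero, it converges to an eigenvalue of a compact operator defined by the kernel and the target. The initial distributions whose limit is at least $C$ form a set of finite Hausdorff dimension in Wasserstein space, and this dimension equals the number of eigenvalues that are at least $C$. Annealing the lengthscale to a positive limit does not change the dimension. We also give obstructions that persist when the annealing schedule is tuned to the initialization. Between two distinct Gaussians, for example, the MMD is never integrable in time, so the assumption fails for every $C$.

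## 1 Introduction

MMD descent approximates a target distribution $\mathbb Q$ by moving mass along the gradient of a kernel witness function (Arbel et al., 2019). It is easy to implement from samples but hard to analyse, because its objective is not convex along Wasserstein geodesics.

One way forward is to impose a condition on the iterates. Chen (2026, Theorem 5.2) and Kang et al. (2026) consider Gaussian and Matérn kernels whose lengthscale decreases to a positive limit. They prove convergence to $\mathbb Q$ under *trajectory-wise gradient dominance*, an inequality between the gradient and the objective that is required only at the distributions actually visited. In their experiment with a Gaussian initialization and a Gaussian mixture target, the inequality holds for most of the run and fails near the end.

Much is known about uniform inequalities of this kind. Compactness of the linearized operator rules out uniform exponential convergence of kernel Stein flows with regular kernels (Duncan et al., 2023; Korba et al., 2021). The singular Coulomb kernel does allow exponential convergence (Boufadène and Vialard, 2023; Chizat et al., 2026). For smoother Sobolev kernels on the torus, Chizat et al. (2026) prove local polynomial rates, which are optimal for the linearized equation uniformly over a Sobolev ball. However, the failure of a uniform bound leaves room for each trajectory to have a constant of its own, especially if the lengthscale can be adapted. We therefore ask:

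> *For which initial distributions does MMD descent satisfy trajectory-wise gradient dominance?*

Theorem 3.1 answers this question for every fixed schedule with sufficiently small steps. Every target admits such initial distributions, but those with a given constant form a finite-dimensional set, whose dimension we compute exactly. The target needs no density, and the initialization need not be close to it. Theorem 4.1 treats schedules that depend on the initialization. It shows that fast convergence forces the initial distribution to be a deformation of the target that vanishes at infinity. Theorem 4.6 bounds how long the condition can last from a wide Gaussian initialization.

We use several classical ideas. Foias and Saut (1984) showed that the Dirichlet quotient of a decaying Navier–Stokes solution converges to an eigenvalue, and that the limits define nested manifolds. Their manifolds have finite codimension. Ours have finite dimension, because our spectrum accumulates at zero. We construct them by the Lyapunov–Perron method (see Irwin, 1980). The fact that time-integrable smooth velocity fields generate diffeomorphisms is standard in shape analysis (Dupuis et al., 1998).

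## 2 MMD Descent with Adaptive Kernels

Fix $\mathbb Q\in\mathcal P_2(\mathbb R^d)$. The objective is defined by a kernel $k$ with RKHS $\mathcal H$, while step $t$ uses a kernel $k_t$. The corresponding witness functions are
$$
f_{\mathbb P}=\int k(\cdot,y)\,\mathrm d(\mathbb P-\mathbb Q)(y),\qquad 
g_{t,\mathbb P}=\int k_t(\cdot,y)\,\mathrm d(\mathbb P-\mathbb Q)(y),
$$
and $\operatorname{MMD}(\mathbb P,\mathbb Q)=\|f_{\mathbb P}\|_{\mathcal H}$. Given $\mathbb P_0\in\mathcal P_2(\mathbb R^d)$ and step sizes $\gamma_t>0$, the descent is
$$
\mathbb P_{t+1}=S_t\mathbb P_t:=(\mathrm{Id}-\gamma_t\nabla g_{t,\mathbb P_t})_\#\mathbb P_t. \tag{1}
$$
We call $(\gamma_t,k_t)_{t\ge0}$ the *schedule*, and write
$$
\tau_t=\sum_{s<t}\gamma_s,\qquad e_t=\operatorname{MMD}(\mathbb P_t,\mathbb Q),\qquad 
\Lambda_t=\frac{\|\nabla f_{\mathbb P_t}\|^2_{L_2(\mathbb P_t)}}{e_t^2}.
$$
We always assume $\tau_t\to\infty$. Gradient dominance with constant $C>0$ means that
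$$
\omega_t\,\|\nabla f_{\mathbb P_t}\|^2_{L_2(\mathbb P_t)}\ge C e_t^2\quad\text{for all }t, \tag{2}
$$
where $\omega_t\to1$ is a given positive sequence. In Chen (2026), $k_t$ and $k$ have lengthscales $\ell_t$ and $\ell$, and $\omega_t=(\ell_t/\ell)^d$.

**Assumption 2.1 (Kernels).** *The kernels $k,k_t$ are bounded, positive definite and $C^2$. The MMD metrizes weak convergence, and $\nabla_1\nabla_2k$ is uniformly continuous. There are $K,B>0$ and $\theta\in(0,1]$ such that, for all $t$ and all probability measures $\mathbb P$:*

1. *the derivatives $\nabla_1^2$ and $\nabla_1\nabla_2$ of $k$ and $k_t$ have operator norm at most $K$;*
2. *$\nabla g_{t,\mathbb P}$ vanishes at infinity, and*
$$
\|\nabla g_{t,\mathbb P}\|_\infty\le B\operatorname{MMD}(\mathbb P,\mathbb Q),\qquad 
\|\nabla^2 g_{t,\mathbb P}\|_\infty\le B\operatorname{MMD}(\mathbb P,\mathbb Q)^\theta .
$$

**Assumption 2.2 (Schedule).** *The step sizes satisfy $\gamma_t\le1/(4K)$. There is a sequence $\eta_t\to0$ such that $\|\nabla_1\nabla_2(k_t-k)\|_\infty\le\eta_t$ and $\|\nabla g_{t,\mathbb P}-\nabla f_{\mathbb P}\|_\infty\le\eta_t\operatorname{MMD}(\mathbb P,\mathbb Q)$ for all $\mathbb P$.*

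These assumptions cover the annealed kernels of Chen (2026). They also cover de-regularized MMD (DrMMD) descent (Chen et al., 2025) when its regularization parameter has a positive floor.

**Lemma 2.3 (Examples).**

*(a) Let $k_t$ and $k$ be Gaussian kernels, or Matérn kernels of smoothness $\nu>1$, with lengthscales $\ell_t\in[\ell,\ell_{\max}]$ and $\ell>0$. Then Assumption 2.1 holds. One can take $\theta=1$ for Gaussian kernels and for $\nu>2$, and $K=\ell^{-2}$ for Gaussian kernels. If $\ell_t\to\ell$ and $\gamma_t\le1/(4K)$, then Assumption 2.2 holds.*

*(b) Let $\kappa$ be a Gaussian kernel with covariance operator $\Sigma_{\mathbb Q}=\int\kappa(y,\cdot)^{\otimes2}\,\mathrm d\mathbb Q(y)$. For $\lambda_t\ge\lambda>0$, let*
$$
k_t(x,y)=2(1+\lambda_t)\big\langle\kappa(x,\cdot),(\Sigma_{\mathbb Q}+\lambda_t)^{-1}\kappa(y,\cdot)\big\rangle,
$$
*and define $k$ in the same way with $\lambda$. Then Assumption 2.1 holds with $\theta=1$. If $\lambda_t\to\lambda$ and $\gamma_t\le1/(4K)$, then Assumption 2.2 holds.*

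The proof is in Appendix B.

## 3 Gradient Dominance under a Fixed Schedule

On $E=L_2(\mathbb Q;\mathbb R^d)$, define
$$
(Au)(x)=\int\nabla_1\nabla_2k(x,y)\,u(y)\,\mathrm d\mathbb Q(y).
$$
Then $A=DD^*$, where $D:\mathcal H\to E$ is the gradient. Hence $A$ is positive semidefinite, with $\|A\|\le K$ and $\operatorname{tr}A\le dK$. Let $a_1\ge a_2\ge\cdots$ be its positive eigenvalues, counted with multiplicity. For $C>0$, set
$$
N(C)=\#\{i:a_i\ge C\},\qquad 
\mathcal M_C=\{\mathbb Q\}\cup\Big\{\mathbb P_0\ne\mathbb Q:\ \liminf_{t\to\infty}\Lambda_t\ge C\Big\}.
$$
Every initial distribution satisfying (2) belongs to $\mathcal M_C$.

**Theorem 3.1 (Classification of gradient-dominated trajectories).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) If $\mathbb P_0\ne\mathbb Q$, then $e_t>0$ for all $t$, and the following are equivalent:*

- *(a) $\liminf_t\Lambda_t>0$;*
- *(b) $e_t=O(e^{-c\tau_t})$ for some $c>0$;*
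- *(c) $\Lambda_t$ converges to a positive eigenvalue $a$ of $A$.*

*In that case $e_t=e^{o(\tau_t)}\prod_{s<t}(1-\gamma_sa)$.*

*(ii) For every $C>0$, the set $\mathcal M_C\subset(\mathcal P_2(\mathbb R^d),W_2)$ is the union of an increasing sequence of bi-Lipschitz images of the open unit ball of $\mathbb R^{N(C)}$. In particular, its Hausdorff dimension is exactly $N(C)$.*

The proof is in Appendix A.1. Its main step is to show that an exponentially convergent trajectory has the form $\mathbb P_t=(\mathrm{Id}+u_t)_\#\mathbb Q$ with $u_t\to0$ in $E$, however far from $\mathbb Q$ it starts. In these coordinates the descent linearizes to $u\mapsto u-\gamma_tAu$, and only $N(C)$ directions contract at rate at least $C$.

The number $N(C)$ depends only on the target and the limiting kernel. Annealing can therefore move $\mathcal M_C$, but it cannot change its dimension.

The theorem also shows that (2) is not vacuous. Suppose $\mathbb Q$ has full support and $\mathbb P_0\in\mathcal M_C\setminus\{\mathbb Q\}$. By Theorem 4.1 below, every $\mathbb P_t$ has full support. If $\Lambda_t=0$, then $f_{\mathbb P_t}$ is constant and $e_t^2=\int f_{\mathbb P_t}\,\mathrm d(\mathbb P_t-\mathbb Q)=0$, a contradiction. Thus (2) holds from $t=0$ with some positive constant.

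**Proposition 3.2 (Size of the dimension).** *We have $N(C)\le dK/C$. If $k$ is Gaussian and $\mathbb Q$ is supported in a ball of radius $r$, then $a_j\le c\exp(-j^{1/d})$ with $c=c(d,\ell,r)$, and so $N(C)=O(\log^d(1/C))$ as $C\to0$.*

The proof is in Appendix A.2. The next two corollaries, proved in Appendix A.3, describe what this means for random initializations and for runs of finite length.

**Corollary 3.3 (Random initializations).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) Let $\mathbb P_*\in\mathcal P_2(\mathbb R^d)$. Let $h_1,h_2,\dots$ be linearly independent mean-zero elements of $L_\infty(\mathbb P_*)$ with $\sum_i\|h_i\|_\infty\le1$. Let $\mathbb P_0=(1+\sum_i\xi_ih_i)\mathbb P_*$, where the $\xi_i$ are independent and have densities on $[-1,1]$. Then, almost surely, (2) fails for every $C>0$.*

*(ii) Let $\mathbb Q$ be uniform on $m$ distinct points, and let $a_{\min}$ be the smallest eigenvalue of the $md\times md$ matrix $A$. Let $\mathbb P_0$ be uniform on $n$ independent draws from a positive density. Then $\mathbb P_0\in\mathcal M_C$ with positive probability if and only if $n=m$ and $C\le a_{\min}$.*

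Part (i) includes arbitrarily small and arbitrarily smooth perturbations of $\mathbb Q$ itself. In part (ii) we always have $a_{\min}\le K/m$. For the Gaussian kernel and data in a fixed ball, $a_{\min}$ is exponentially small in $m^{1/d}$.

**Corollary 3.4 (Finite horizons).** *Suppose Assumptions 2.1 and 2.2 hold. For all $C,\varepsilon>0$ there is a horizon $n$ such that every $\mathbb P_0$ satisfying the inequality in (2) for $t<n$ lies within MMD distance $\varepsilon$ of $\mathcal M_C$.*

This horizon is uniform over initial distributions. Away from $\mathcal M_C$, therefore, adding particles cannot postpone the failure of (2) beyond step $n$.

## 4 Gradient Dominance under an Arbitrary Schedule

One might hope to choose the schedule so that $\mathcal M_C$ passes through a given $\mathbb P_0$. The results of this section concern a single trajectory, so the schedule may depend on $\mathbb P_0$ and on the iterates.

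**Theorem 4.1 (Rigidity of fast trajectories).** *Suppose Assumption 2.1 holds.*

*(i) If $\sum_t\gamma_te_t<\infty$, then $\mathbb Q=T_\#\mathbb P_0$ for a continuous map $T$ such that $T(x)-x\to0$ as $|x|\to\infty$.*

*(ii) If $\sum_t\gamma_te_t^\theta<\infty$ and $\gamma_t\le1/(4K)$ for all $t$, then this map is a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb R^d$. For the Gaussian kernels of Lemma 2.3(a), it is also real analytic.*

**Corollary 4.2 (A speed limit).** *Suppose Assumption 2.1 holds. For any step sizes, $\sum_t\gamma_te_t=\infty$ in each of the following cases:*

- *(a) $\mathbb P_0$ is a nondegenerate Gaussian, and $\mathbb Q$ is a finite mixture of nondegenerate Gaussians, none of which equals $\mathbb P_0$;*
- *(b) exactly one of $\mathbb P_0$ and $\mathbb Q$ has bounded support.*

*If $\gamma_t\le1/(4K)$ for all $t$, then $\sum_t\gamma_te_t^\theta=\infty$ in each of the following cases:*

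- *(c) the supports of $\mathbb P_0$ and $\mathbb Q$ are not homeomorphic;*
- *(d) the kernels are the Gaussian kernels of Lemma 2.3(a), $\mathbb Q$ has a real analytic density, and $\mathbb P_0$ does not.*

Both results are proved in Appendix A.4. If Assumption 2.2 holds for all large $t$, then (2) implies exponential decay of $e_t$, by Lemma B.1. In cases (a) and (b), therefore, no schedule satisfies the hypotheses of Chen (2026, Theorem 5.2). Case (d) includes every nonzero compactly supported perturbation of a Gaussian mixture.

The corollary excludes rates faster than $1/\tau_t$ by a power. The next result, proved in Appendix A.5, shows that this threshold is sharp in case (c).

**Proposition 4.3 (Sharpness).** *Let $k_t=k$ be the Gaussian kernel with $\ell=1$, let $\gamma_t\le1/4$, and let $\mathbb Q=\delta_0$. There is $r_0=r_0(d)>0$ such that, for every centrally symmetric $\mathbb P_0\ne\delta_0$ supported in $\{|x|\le r_0\}$,*
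$$
e_t\asymp(1+\tau_t)^{-1},\qquad \|\nabla f_{\mathbb P_t}\|^2_{L_2(\mathbb P_t)}\asymp e_t^3 .
$$

*Remark 4.4 (Weaker exponents).* Suppose that $k_t=k$, $\gamma_t\le1/(4K)$ and $\|\nabla f_{\mathbb P_t}\|^2_{L_2(\mathbb P_t)}\ge Ce_t^p$ for all large $t$, where $2\le p<3$. Lemma B.1 and concavity give
$$
e_t^{3-p}-e_{t+1}^{3-p}\ge\tfrac{3-p}2\,e_t^{1-p}(e_t^2-e_{t+1}^2)\ge\tfrac{3-p}2\,C\gamma_te_t,
$$
so $\sum_t\gamma_te_t<\infty$. When $\theta=1$, Corollary 4.2 thus excludes all these exponents. Proposition 4.3 shows that $p=3$ can occur.

*Remark 4.5 (The DrMMD barrier).* The guarantees of Chen et al. (2025) for fixed regularization give exponential decay of the KL divergence up to an additive barrier. Pinsker's inequality gives $e_t^2\lesssim\mathrm{KL}(\mathbb P_t\|\mathbb Q)$. By Lemma 2.3(b) and Corollary 4.2(a), DrMMD descent with a Gaussian base kernel and a positive regularization floor never converges exponentially in KL between two distinct Gaussians.

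For a wide Gaussian initialization, we can bound the progress at every large iteration.

**Theorem 4.6 (Lifetime of gradient dominance).** *Consider the Gaussian kernels of Lemma 2.3(a), with $\ell_t\to\ell$ and any step sizes. Let $\mathbb P_0=\mathcal N(m,\Sigma)$ be nondegenerate, and let $\mathbb Q$ be a finite mixture of Gaussians $\mathcal N(m_i,\Sigma_i)$. Suppose that, for some unit vector $v$,*
$$
\beta:=\frac{\ell^2+\max_iv^\top\Sigma_iv}{v^\top\Sigma v}<1 .
$$
*Then $W_1(\mathbb P_n,\mathbb Q)\ge\tau_n^{-\beta-o(1)}$, and $e_n\ge\tau_n^{-(d+2)}$ for all large $n$. If moreover $\ell_t=\ell$ and $\gamma_t\le\ell^2/4$ for all large $t$, then*
$$
\sum_{t<n}\gamma_t\Lambda_t\le(2d+4)\log\tau_n+O(1).
$$

The proof is in Appendix A.6. In the last case, the largest constant for which the inequality in (2) holds up to step $n$ is $O(\log\tau_n/\tau_n)$.

## 5 Conclusions

For a fixed schedule, trajectory-wise gradient dominance confines the initialization to a countable union of finite-dimensional sets, whose dimensions are given by the spectrum of $A$. For common pairs of initialization and target, no annealing schedule with a positive limiting lengthscale can make it hold.

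These results concern the condition and the speed of convergence. They do not show that the descent fails to converge, or that annealing cannot help it avoid traps. They also do not cover parametric descent, or schedules with $\ell_t\to0$ or $\lambda_t\to0$. We leave open whether $\bigcup_{C>0}\mathcal M_C$ is dense in $\mathcal P_2(\mathbb R^d)$ when the target has a positive density.

## Appendix A: Proofs

For $u\in E$, define
$$
\mathbb P[u]=(\mathrm{Id}+u)_\#\mathbb Q,\qquad V_t(u)=\nabla g_{t,\mathbb P[u]}\circ(\mathrm{Id}+u),
$$
$$
R_t(u)=V_t(u)-Au,\qquad \Phi_t(u)=u-\gamma_tV_t(u).
$$
Then $S_t\mathbb P[u]=\mathbb P[\Phi_t(u)]$. An *orbit* is a sequence satisfying $u_{t+1}=\Phi_t(u_t)$. The norm of $E$ is written $\|\cdot\|$.

### A.1 Proof of Theorem 3.1

We use Theorem 4.1 and the lemmas of Appendix B, whose proofs do not depend on this section.

**Part (i).** Each $S_t$ fixes $\mathbb Q$ and is injective by Lemma B.1, so $e_t>0$. Clearly (c) implies (a), and (a) implies (b) by (6).

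Assume (b). Since the step sizes are bounded, $\sum_t\gamma_te_t^\theta<\infty$. Write $T_t=\mathrm{Id}-\gamma_t\nabla g_{t,\mathbb P_t}$. The construction in Appendix A.4, started at time $t$, gives diffeomorphisms
$$
T^{(t)}=\lim_{n\to\infty}T_n\circ\cdots\circ T_t,\qquad T^{(t)}_\#\mathbb P_t=\mathbb Q,\qquad T^{(t)}=T^{(t+1)}\circ T_t .
$$
Hence $u_t=(T^{(t)})^{-1}-\mathrm{Id}$ is an orbit with $\mathbb P[u_t]=\mathbb P_t$, and
$$
0<\|u_t\|\le B\sum_{s\ge t}\gamma_se_s=O(e^{-c\tau_t}).
$$
Lemma B.3 now gives (c) and the stated rate.

**Part (ii).** If $N(C)=0$, part (i) gives $\mathcal M_C=\{\mathbb Q\}$. Otherwise, let $a$ be the smallest eigenvalue that is at least $C$, and let $b$ be the largest element of $\{0,a_1,a_2,\dots\}$ below $a$. Put $\bar a=(a+b)/2$ and $\delta=(a-b)/2$. Let $\Pi$ be the spectral projection of $A$ onto $[a,\infty)$, which has rank $N(C)$, and let $\Pi^\perp=I-\Pi$. Apply Lemma B.2 with $\eta=\delta/4\le a/8$ to obtain $\rho$ and $t_0$.

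*Step one: constructing discs.* Fix $n\ge t_0$, and set
$$
U(t,s)=\prod_{s\le j<t}(I-\gamma_jA),\qquad w_t=\prod_{n\le j<t}(1-\gamma_j\bar a),\qquad \|u\|_{(n)}=\sup_{t\ge n}\frac{\|u_t\|}{w_t}.
$$
On $\Pi E$ we have $\|U(t,s)\|\le\prod_{s\le j<t}(1-\gamma_ja)$. On $\Pi^\perp E$ we have $\|U(t,s)^{-1}\|\le\prod_{s\le j<t}(1-\gamma_jb)^{-1}$.

A sequence $(u_t)_{t\ge n}$ with $\|u\|_{(n)}\le\rho$ is an orbit with $\Pi u_n=\xi$ if and only if
$$
u_t=U(t,n)\xi-\sum_{n\le s<t}\gamma_sU(t,s+1)\Pi R_s(u_s)+\sum_{s\ge t}\gamma_sU(s+1,t)^{-1}\Pi^\perp R_s(u_s) \tag{3}
$$
for all $t\ge n$. This is variation of constants, applied forwards on $\Pi E$ and backwards on $\Pi^\perp E$. The boundary term $U(s,t)^{-1}\Pi^\perp u_s$ vanishes as $s\to\infty$, because $\bar a>b$ and $\tau_s\to\infty$.

To estimate the sums, fix $t$ and define
$$
p_s=\prod_{s\le j<t}\frac{1-\gamma_ja}{1-\gamma_j\bar a}\quad(s\le t),\qquad 
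q_s=\prod_{t\le j<s}\frac{1-\gamma_j\bar a}{1-\gamma_jb}\quad(s\ge t).
$$
For two sequences $u,u'$ in the ball $\|\cdot\|_{(n)}\le\rho$ and the same $\xi$, the right-hand sides of (3) differ by at most $\eta w_t\|u-u'\|_{(n)}$ times
$$
\sum_{n\le s<t}\frac{\gamma_sp_{s+1}}{1-\gamma_s\bar a}+\sum_{s\ge t}\frac{\gamma_sq_s}{1-\gamma_sb}
=\frac1\delta\sum_{n\le s<t}(p_{s+1}-p_s)+\frac1\delta\sum_{s\ge t}(q_s-q_{s+1})\le\frac2\delta .
$$
Also $R_s(0)=0$ and $\|U(t,n)\xi\|\le w_t\|\xi\|$. So for $\xi\in\Pi E$ with $\|\xi\|<\rho/2$, the right-hand side of (3) is a $\frac12$-contraction of this ball into itself. Its unique fixed point $u(\xi)$ satisfies $u(0)=0$ and
$$
\|u(\xi)-u(\xi')\|_{(n)}\le2\|\xi-\xi'\|. \tag{4}
$$
Let $\mathcal W_n=\{u_n(\xi):\|\xi\|<\rho/2\}$. Each $\Phi_t$ is a bi-Lipschitz bijection of $E$ by Lemma B.2, so we can set
$$
\mathcal U_n=(\Phi_{n-1}\circ\cdots\circ\Phi_0)^{-1}(\mathcal W_n).
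$$

*Step two: the discs are nested and bi-Lipschitz.* By (4),
$$
\|\Pi u_{n+1}(\xi)\|\le(1-\gamma_na+2\gamma_n\eta)\|\xi\|\le\|\xi\|.
$$
Moreover $\|u(\xi)\|_{(n+1)}\le\rho$. Uniqueness of the fixed point at time $n+1$ gives $\Phi_n(\mathcal W_n)\subset\mathcal W_{n+1}$, and hence $\mathcal U_n\subset\mathcal U_{n+1}$.

Next, $\zeta=u_n(\xi)-u_n(\xi')$ satisfies $\Pi\zeta=\xi-\xi'$ and $\|\zeta\|\le2\|\xi-\xi'\|$. Lemma B.2 gives
$$
\operatorname{MMD}^2\big(\mathbb P[u_n(\xi)],\mathbb P[u_n(\xi')]\big)\ge\langle\zeta,A\zeta\rangle-\eta\|\zeta\|^2\ge\tfrac a2\|\xi-\xi'\|^2 .
$$
For these two measures, $K^{-1/2}\operatorname{MMD}\le W_2\le\|\zeta\|$ by (5). Thus $\xi\mapsto\mathbb P[u_n(\xi)]$ is bi-Lipschitz. Since $S_{n-1}\circ\cdots\circ S_0$ is bi-Lipschitz by Lemma B.1, the set $\mathbb P[\mathcal U_n]$ is a bi-Lipschitz image of an open ball in $\mathbb R^{N(C)}$.

*Step three: the discs exhaust $\mathcal M_C$.* Every $\mathbb P[\mathcal U_n]$ contains $\mathbb Q$. Let $\mathbb P_0\in\mathcal M_C\setminus\{\mathbb Q\}$, and take the orbit constructed in part (i). Lemma B.3 gives
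$$
\|u_{t+1}\|=\big(1-\gamma_t(a'+o(1))\big)\|u_t\|,\qquad a'=\lim_t\Lambda_t\ge a>\bar a .
$$
Hence $\|u\|_{(n)}=\|u_n\|<\rho/2$ for large $n$, and so $u_0\in\mathcal U_n$.

Conversely, let $0\ne u_0\in\mathcal U_n$. Its orbit is nonzero and satisfies $\|u_t\|=O(w_t)$, so Lemma B.3 applies with some eigenvalue $a'$. This bound on $\|u_t\|$ excludes $a'\le b$. Therefore $\lim_t\Lambda_t=a'\ge a\ge C$. We conclude that $\mathcal M_C=\bigcup_{n\ge t_0}\mathbb P[\mathcal U_n]$. ∎

### A.2 Proof of Proposition 3.2

The first bound follows from $\operatorname{tr}A\le dK$. For the second, translate and rescale so that the ball is centred at $0$ and $\ell=1$. The functions $\phi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. For $p\ge1$, the multinomial theorem gives
$$
\sum_{|\alpha|=p}|\nabla\phi_\alpha(x)|^2\le\frac{2|x|^{2p+2}}{p!}+\frac{2(p-1+d)|x|^{2p-2}}{(p-1)!}.
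$$
The operators $A$ and $D^*D$ have the same positive eigenvalues, and at most $(n+1)^d$ multi-indices have $|\alpha|\le n$. By the min–max principle, every $j>(n+1)^d$ satisfies
$$
a_j\le\sum_{|\alpha|>n}\|\nabla\phi_\alpha\|^2\le c'e^{-n},
$$
where $c'$ depends only on $d$ and $r$. For $j\ge2$, take $n=\lceil j^{1/d}\rceil-2$. For $j=1$, use $a_1\le K$. ∎

### A.3 Proofs of Corollaries 3.3 and 3.4

**Corollary 3.3(i).** The set $\mathcal M_C$ is $\sigma$-compact, hence Borel. Fix $n>N(C)$ and condition on $(\xi_i)_{i>n}$. The map from $(\xi_1,\dots,\xi_n)$ to $f_{\mathbb P_0}\in\mathcal H$ is affine and injective, and so is bi-Lipschitz. By (5), the image of $\mathcal M_C$ in $\mathcal H$ has Hausdorff dimension at most $N(C)<n$. Thus $\mathbb P_0\in\mathcal M_C$ has probability zero. Now take a union over $C=1,\frac12,\frac13,\dots$. ∎

**Corollary 3.3(ii).** The particles are almost surely distinct. If $\mathbb P_0\in\mathcal M_C$, Theorems 3.1(i) and 4.1(ii) give a bijection between the supports of $\mathbb P_0$ and $\mathbb Q$, so $n=m$.

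Suppose $n=m$, and identify $E$ with $\mathbb R^{md}$. If $N(C)=0$, there is nothing to prove. Otherwise, the configurations whose law lies in $\mathcal M_C$ are the permutations of $\mathrm{Id}+u$ with $u\in\bigcup_j\mathcal U_j$. If $C>a_{\min}$, each $\mathcal U_j$ is a Lipschitz image of a ball of dimension less than $md$, so it is Lebesgue null. If $C\le a_{\min}$, then $\Pi=I$, and each $\mathcal U_j$ is open and nonempty. ∎

**Corollary 3.4.** Suppose not. Then there are $\mathbb P_0^{(n)}$, at distance greater than $\varepsilon$ from $\mathcal M_C$, that satisfy the inequality for $t<n$. By (6), $e_t^{(n)}\le c'e^{-c\tau_t}$ for $t\le n$, with $c,c'>0$ independent of $n$. Therefore $\mathbb P_n^{(n)}\to\mathbb Q$ weakly, and every particle has moved by at most a fixed distance $L$. It follows that $(\mathbb P_0^{(n)})_n$ is tight. A subsequential weak limit $\mathbb P_0$ can be coupled to $\mathbb Q$ within distance $L$, so it lies in $\mathcal P_2(\mathbb R^d)$.

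Under weak convergence, the gradients of the witness functions converge pointwise. They are uniformly bounded and uniformly Lipschitz, so they converge locally uniformly. Hence $S_t$ and both sides of (2) are weakly continuous. The limit $\mathbb P_0$ thus satisfies (2) and lies in $\mathcal M_C$, a contradiction. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

**Theorem 4.1.** Let $T_t=\mathrm{Id}-\gamma_t\nabla g_{t,\mathbb P_t}$ and $F_t=T_{t-1}\circ\cdots\circ T_0$. In part (i), the bound $\|F_{t+1}-F_t\|_\infty\le B\gamma_te_t$ shows that $F_t$ converges uniformly to the continuous map
$$
T=\mathrm{Id}-\sum_t\gamma_t\nabla g_{t,\mathbb P_t}\circ F_t .
$$
Each summand vanishes at infinity, because $F_t-\mathrm{Id}$ is bounded. So does their uniformly convergent sum. Moreover $\mathbb P_t\to T_\#\mathbb P_0$ weakly, while $\liminf_te_t=0$ because $\tau_t\to\infty$. Hence $T_\#\mathbb P_0=\mathbb Q$.

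In part (ii), part (i) applies because $e_t$ is bounded. We have
$$
\|\nabla T_t-I\|_\infty\le\min\{\tfrac12,B\gamma_te_t^\theta\}.
$$
Each $T_t$ is therefore a diffeomorphism, the $F_t$ are uniformly bi-Lipschitz, and their derivatives converge uniformly. Thus $T$ is $C^1$ and bi-Lipschitz. Its image is open and closed, so $T$ is a diffeomorphism of $\mathbb R^d$.

For Gaussian kernels, the Fourier representation in the proof of Lemma 2.3 extends $\nabla g_{t,\mathbb P_t}$ to an entire map that is real on $\mathbb R^d$. By Cauchy–Schwarz, this map and its Jacobian are bounded by $B'e_t$ on the strip $|\operatorname{Im}z|\le1$, for a constant $B'$. On that strip,
$$
|\operatorname{Im}T_t(z)|\le(1+B'\gamma_te_t)|\operatorname{Im}z| .
$$
On the narrower strip $|\operatorname{Im}z|<\exp(-B'\sum_t\gamma_te_t)$, the maps $F_t$ therefore take values in the unit strip and converge uniformly. Their limit is holomorphic. ∎

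**Corollary 4.2.** Suppose the relevant sum is finite. Case (b) contradicts the boundedness of $T-\mathrm{Id}$. Case (c) is impossible because a homeomorphism maps one support onto the other. In case (d), if $q$ is the density of $\mathbb Q$, then $\mathbb P_0$ has the analytic density $(q\circ T)|\det\nabla T|$, a contradiction.

In case (a), write $\mathbb P_0=\mathcal N(m,\Sigma)$, and let $\mathcal N(m_i,\Sigma_i)$ be the components of $\mathbb Q$. For every unit vector $v$, every $\varepsilon>0$ and all large $r$, Theorem 4.1(i) gives
$$
\mathbb Q(v^\top y>r+\varepsilon)\le\mathbb P_0(v^\top x>r)\le\mathbb Q(v^\top y>r-\varepsilon).
$$
The logarithm of the middle term is $-(r-v^\top m)^2/(2v^\top\Sigma v)+O(\log r)$. The tail of $\mathbb Q$ has the same form, with the parameters of its dominant component $i=i(v)$. Comparing the coefficients of $r^2$ and $r$, and letting $\varepsilon\to0$, gives
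$$
v^\top(\Sigma_i-\Sigma)v=0,\qquad v^\top(m_i-m)=0 .
$$
For each $i$, these homogeneous equations define a null subset of $\mathbb R^d$, because $(m_i,\Sigma_i)\ne(m,\Sigma)$. Finitely many such sets cannot cover $\mathbb R^d$. ∎

### A.5 Proof of Proposition 4.3

Let $\mathbb P$ be symmetric and supported in the ball. Put $M=\int yy^\top\mathrm d\mathbb P(y)$, $\sigma^2=\operatorname{tr}M$ and $\psi(x)=e^{-|x|^2/2}$. Then
$$
f_{\mathbb P}(x)=\int\big[\tfrac12\psi(x-y)+\tfrac12\psi(x+y)-\psi(x)\big]\,\mathrm d\mathbb P(y)
$$
is even, so $\nabla f_{\mathbb P}(0)=0$. Since $\partial_{ijkl}\psi(0)=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$, Taylor expansion gives
$$
\nabla^2f_{\mathbb P}(x)=M+\tfrac12\sigma^2I+O(r_0^2\sigma^2),\qquad |x|\le r_0 .
$$
For small $r_0$, this Hessian lies between $\frac14\sigma^2I$ and $2\sigma^2I$. Consequently
$$
\operatorname{MMD}^2(\mathbb P,\delta_0)=\int\big(f_{\mathbb P}-f_{\mathbb P}(0)\big)\,\mathrm d\mathbb P\asymp\sigma^4,\qquad 
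\|\nabla f_{\mathbb P}\|^2_{L_2(\mathbb P)}\asymp\sigma^6 .
$$
The update map is odd, and it multiplies $|x|$ by a factor in $[1-2\gamma_t\sigma^2,\,1-\gamma_t\sigma^2/4]$. Symmetry and the support condition are thus preserved, and $\sigma_{t+1}^{-2}-\sigma_t^{-2}\asymp\gamma_t$. Summing over $t$ proves the result. ∎

### A.6 Proof of Theorem 4.6

Put $\sigma_0^2=v^\top\Sigma v$, and fix $s>0$ with $\beta\sigma_0^2<s^2<\sigma_0^2$. Split the velocity $-\nabla g_{t,\mathbb P_t}=\varrho_t+\alpha_t$ into repulsion and attraction:
$$
\varrho_t(x)=\ell_t^{-2}\!\int(x-y)k_t(x,y)\,\mathrm d\mathbb P_t(y),\qquad 
\alpha_t(x)=\ell_t^{-2}\!\int(y-x)k_t(x,y)\,\mathrm d\mathbb Q(y).
$$
For every half-space $H=\{v^\top x>r'\}$, we have $\int_Hv^\top\varrho_t\,\mathrm d\mathbb P_t\ge0$. Indeed, pairs inside $H$ cancel, and every other pair contributes a nonnegative amount.

For $r\ge0$, let $\varepsilon_t(r)=\sup_{v^\top x\ge r}|v^\top\alpha_t(x)|$, which is at most $1/\ell$. Bound $k_t(x,y)$ by $\exp(-(v^\top(x-y))^2/(2\ell_t^2))$ and integrate against each component of $\mathbb Q$. Since $s^2>\ell^2+\max_iv^\top\Sigma_iv$ and $\ell_t\to\ell$, there are $c$ and $t_1$ such that
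$$
\varepsilon_t(r)\le ce^{-r^2/(2s^2)}\qquad\text{for all }r\ge0,\ t\ge t_1 .
$$

Fix a large $n$. Set $r=s\sqrt{2\log\tau_n}$ and $r_t=r+\sum_{t\le j<n}\gamma_j\varepsilon_j(r)$, so that $r_n=r$ and $r_0=r+O(1)$. For $t<n$,
$$
\begin{aligned}
\int(v^\top x-r_{t+1})_+\,\mathrm d\mathbb P_{t+1}
&\ge\int_{v^\top x>r_t}\big[v^\top x-r_t+\gamma_t\big(v^\top\varrho_t+v^\top\alpha_t+\varepsilon_t(r)\big)\big]\,\mathrm d\mathbb P_t\\
&\ge\int(v^\top x-r_t)_+\,\mathrm d\mathbb P_t .
\end{aligned}
$$
Iterating and using the Gaussian tail of $\mathbb P_0$ gives
$$
\int(v^\top x-r)_+\,\mathrm d\mathbb P_n\ge\tau_n^{-s^2/\sigma_0^2-o(1)} .
$$
The same integral under $\mathbb Q$, or under $\mathbb Q*\mathcal N(0,\ell^2I)$, is $O(1/\tau_n)$. The integrand is $1$-Lipschitz, so letting $s^2\downarrow\beta\sigma_0^2$ proves the bound on $W_1$.

For the MMD, let $L=3\tau_n/\ell$ and $\varphi(y)=(v^\top y-r)_+\mathbf 1_{|y|\le L}$. With $Z\sim\mathcal N(0,\ell^2I)$, define
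$$
h(x)=\mathbb E\,\varphi(x+Z)=(2\pi\ell^2)^{-d/2}\int k(x,y)\varphi(y)\,\mathrm dy .
$$
Then $\|h\|_{\mathcal H}=O(\tau_n^{d+1})$. Particles move by at most $2\tau_n/\ell$, so removing the indicator changes $\int h\,\mathrm d\mathbb P_n$ by $O(e^{-c'\tau_n^2})$ for some $c'>0$. Jensen's inequality and the preceding bounds give $\int h\,\mathrm d(\mathbb P_n-\mathbb Q)\ge\tau_n^{-s^2/\sigma_0^2-o(1)}$. Dividing by $\|h\|_{\mathcal H}$ yields $e_n\ge\tau_n^{-(d+2)}$ for large $n$.

Under the last hypothesis of the theorem, (6) gives $e_{t+1}^2\le e_t^2\exp(-\gamma_t\Lambda_t)$ for large $t$. Taking logarithms and summing completes the proof. ∎

## Appendix B: Auxiliary Results

Assumption 2.1 implies $\|k(x,\cdot)-k(y,\cdot)\|_{\mathcal H}\le\sqrt K|x-y|$ and $\|\nabla^2f_{\mathbb P}\|_\infty\le2K$. It also gives
$$
\begin{aligned}
\operatorname{MMD}(\mathbb P,\mathbb P')&\le\sqrt K\,W_2(\mathbb P,\mathbb P'),\\
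|\nabla g_{t,\mathbb P}(x)-\nabla g_{t,\mathbb P'}(x')|&\le2K|x-x'|+KW_2(\mathbb P,\mathbb P').
\end{aligned}\tag{5}
$$

**Lemma B.1 (One step).** *Suppose Assumption 2.1 holds, and the bounds of Assumption 2.2 hold at step $t$. Then*
$$
e_{t+1}^2\le(1+\gamma_t\eta_t^2)\,e_t^2-\gamma_t\|\nabla f_{\mathbb P_t}\|^2_{L_2(\mathbb P_t)}. \tag{6}
$$
*Moreover, $\frac14W_2(\mathbb P,\mathbb P')\le W_2(S_t\mathbb P,S_t\mathbb P')\le\frac74W_2(\mathbb P,\mathbb P')$.*

*Proof.* Write $f=f_{\mathbb P_t}$, $v=\nabla g_{t,\mathbb P_t}$ and $\gamma=\gamma_t$. With norms taken in $L_2(\mathbb P_t)$,
$$
\begin{aligned}
e_{t+1}^2&=e_t^2+2\int\big[f(x-\gamma v(x))-f(x)\big]\,\mathrm d\mathbb P_t(x)+\operatorname{MMD}^2(\mathbb P_{t+1},\mathbb P_t)\\
&\le e_t^2-2\gamma\langle\nabla f,v\rangle+3K\gamma^2\|v\|^2\\
&\le e_t^2-\gamma\|\nabla f\|^2+\gamma\|v-\nabla f\|^2 .
\end{aligned}
$$
This proves (6). By (5), applying the two update maps to a coupling of $\mathbb P$ and $\mathbb P'$ multiplies its $L_2$ cost by a factor in $[1-3K\gamma,1+3K\gamma]$. The update maps are homeomorphisms, so every coupling of $S_t\mathbb P$ and $S_t\mathbb P'$ arises in this way. ∎

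**Lemma B.2 (Linearization).** *Suppose Assumptions 2.1 and 2.2 hold. Each $\Phi_t$ is a bi-Lipschitz bijection of $E$ that fixes $0$. For every $\eta>0$ there are $\rho>0$ and $t_0$ such that, for $t\ge t_0$, $\|u\|,\|u'\|\le\rho$ and $\zeta=u-u'$,*
$$
\|R_t(u)-R_t(u')\|\le\eta\|\zeta\|,\qquad 
\big|\operatorname{MMD}^2(\mathbb P[u],\mathbb P[u'])-\langle\zeta,A\zeta\rangle\big|\le\eta\|\zeta\|^2 .
$$

*Proof.* By (5), $\gamma_tV_t$ is $\frac34$-Lipschitz, and $V_t(0)=0$. The first claim follows from the contraction principle.

For $r,r'\in[0,1]$, let $X_r=\mathrm{Id}+u'+r\zeta$, and let $A_{r,r'}$ be the integral operator on $E$ with kernel $\nabla_1\nabla_2k(X_r(x),X_{r'}(y))$. Since $\nabla_1\nabla_2k$ is bounded and uniformly continuous, Chebyshev's inequality shows that $\|A_{r,r'}-A\|_{\mathrm{HS}}\to0$ as $\rho\to0$, uniformly in $u,u',r,r'$. The fundamental theorem of calculus gives
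$$
\operatorname{MMD}^2(\mathbb P[u],\mathbb P[u'])=\int_0^1\!\!\int_0^1\langle\zeta,A_{r,r'}\zeta\rangle\,\mathrm dr\,\mathrm dr',
$$
which proves the second estimate. It also gives
$$
V_t(u)-V_t(u')=\int_0^1\big(M_r+A^{(t)}_{r,r}\big)\zeta\,\mathrm dr .
$$
Here $A^{(t)}_{r,r}$ is defined with $k_t$ in place of $k$, and $M_r$ is multiplication by $\nabla^2g_{t,(X_r)_\#\mathbb Q}\circ X_r$. We have $\|A^{(t)}_{r,r}-A_{r,r}\|\le\eta_t$ and $\|M_r\|\le B(\sqrt K\rho)^\theta$. The first estimate follows. ∎

**Lemma B.3 (One eigenvalue dominates).** *Suppose Assumptions 2.1 and 2.2 hold. Let $(u_t)$ be an orbit with $0<\|u_t\|=O(e^{-c\tau_t})$ for some $c>0$, and let $\mathbb P_t=\mathbb P[u_t]$. Then there is a positive eigenvalue $a$ of $A$ such that*
$$
\Lambda_t\to a,\qquad e_t^2\sim a\|u_t\|^2,\qquad \|u_{t+1}\|=\big(1-\gamma_t(a+o(1))\big)\|u_t\| .
$$

*Proof.* By Lemma B.2, $\epsilon_t=\|R_t(u_t)\|/\|u_t\|\to0$. For any positive eigenvalue $a$, define $b$ and $\Pi$ as in Appendix A.1, and put $x_t=\|\Pi u_t\|$ and $y_t=\|\Pi^\perp u_t\|$. Then
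$$
x_{t+1}\le(1-\gamma_ta)x_t+\gamma_t\epsilon_t(x_t+y_t),\qquad 
y_{t+1}\ge(1-\gamma_tb)y_t-\gamma_t\epsilon_t(x_t+y_t).
$$

We claim that either $y_t=o(x_t)$ or $x_t=o(y_t)$. If the first alternative fails, there is $L>0$ such that $z_t=x_t/y_t\le L$ infinitely often. For large $t$ with $z_t\le L$, the inequalities above give
$$
z_{t+1}\le\big(1-\gamma_t(a-b)\big)z_t+O_L(\gamma_t\epsilon_t).
$$
The bound $z_t\le L$ therefore persists from some time on. Since $\epsilon_t\to0$ and $\tau_t\to\infty$, we obtain $z_t\to0$, which proves the claim.

Suppose the second alternative held for every positive eigenvalue. Then $\|Au_t\|=o(\|u_t\|)$, so $\|u_{t+1}\|\ge(1-o(\gamma_t))\|u_t\|$, which contradicts exponential decay. Let $a$ be the largest eigenvalue for which the first alternative holds. The components of $u_t$ for both larger and smaller eigenvalues are then negligible, so $\|(A-a)u_t\|=o(\|u_t\|)$. This gives the last assertion.

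Finally, Lemma B.2 gives $e_t^2\sim a\|u_t\|^2$ and $\|V_t(u_t)\|\sim a\|u_t\|$. By Assumption 2.2, $\|\nabla f_{\mathbb P_t}\|_{L_2(\mathbb P_t)}$ differs from $\|V_t(u_t)\|$ by at most $\eta_te_t$. Hence $\Lambda_t\to a$. ∎

**Proof of Lemma 2.3.** (a) These kernels metrize weak convergence (Simon-Gabriel et al., 2023). Their spectral densities are $\pi_\ell(\xi)=\ell^d\pi_1(\ell\xi)$, where $\pi_1$ is positive, continuous and radially decreasing. It has finite moments of every order below $2\nu$ in the Matérn case, and of every order in the Gaussian case. In particular,
$$
\pi_{\ell_t}\le(\ell_{\max}/\ell)^d\pi_\ell .
$$
The finite second moment gives the uniform continuity, and the derivative bounds with $K=\int\xi_1^2\pi_\ell$.

Let $\chi(\xi)=\int e^{-i\xi^\top y}\,\mathrm d(\mathbb P-\mathbb Q)(y)$, so that $|\chi|\le2$. Then
$$
g_{t,\mathbb P}(x)=\int e^{i\xi^\top x}\chi(\xi)\pi_{\ell_t}(\xi)\,\mathrm d\xi,\qquad 
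\operatorname{MMD}^2(\mathbb P,\mathbb Q)=\int|\chi|^2\pi_\ell .
$$
Cauchy–Schwarz gives the gradient bound, and the Riemann–Lebesgue lemma gives decay at infinity. Hölder's inequality gives
$$
\|\nabla^2g_{t,\mathbb P}\|_\infty\lesssim\int|\xi|^2|\chi|^\theta\pi_\ell
\le\operatorname{MMD}(\mathbb P,\mathbb Q)^\theta\Big(\int|\xi|^{4/(2-\theta)}\pi_\ell\Big)^{1-\theta/2}.
$$
The last integral is finite for Gaussian kernels, and for Matérn kernels when $\theta<2-2/\nu$.

For Assumption 2.2, take $\eta_t$ to be the larger of
$$
\int|\xi|^2|\pi_{\ell_t}-\pi_\ell|\qquad\text{and}\qquad\Big(\int|\xi|^2(\pi_{\ell_t}/\pi_\ell-1)^2\pi_\ell\Big)^{1/2}.
$$
If $\ell_t\to\ell$, both tend to zero by dominated convergence.

(b) The operators $G_t=2(1+\lambda_t)(\Sigma_{\mathbb Q}+\lambda_t)^{-1}$, and their analogue for $\lambda$, lie between $2I$ and $2(1+1/\lambda)I$. The MMD for $k$ is therefore equivalent to that for $\kappa$. The function $g_{t,\mathbb P}$ is the image under $G_t$ of the witness for $\kappa$. In the Gaussian RKHS, each derivative of a function is bounded by a multiple of its norm and vanishes at infinity. This gives Assumption 2.1 with $\theta=1$. If $\lambda_t\to\lambda$, then $G_t$ converges in operator norm, which gives Assumption 2.2. ∎
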